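\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}

\title{Approximating the permanent of a positive matrix\\ in sublinear quantum time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum algorithms can scale a matrix without reading all of its entries. We show that they can also approximate its permanent without doing so. For $n\times n$ matrices with entries between $1/\poly(n)$ and $1$, and for $1/n\le\eps\le1/4$, we compute the permanent within a factor $1\pm\eps$ using $\Ot(n^{7/4}+n^{3/2}/\sqrt\eps)$ queries. Given quantum random-access memory, this is also the running time. Zero entries are allowed if the ratio of near-perfect to perfect matchings is polynomially bounded.

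For the same matrices we prove that classical algorithms need $\Omega(n^2)$ queries and quantum algorithms need $\Omega(n^{3/2}/\sqrt\eps)$. Our algorithm is thus optimal up to logarithmic factors for $1/n\le\eps\le 1/\sqrt n$. We also show that counting all matchings of an arbitrary $N$-vertex graph, to small constant relative error, takes $\widetilde\Theta(N^{3/2})$ quantum queries to its adjacency matrix.

The algorithm solves a scaling problem whose marginals are the probabilities that a random matching leaves each row and column uncovered. It estimates all these marginals at once, by a quantum walk whose analysis needs no spectral gap.
\end{abstract}

\section{Introduction}

The permanent of a matrix $A\in[0,1]^{n\times n}$ is
\[
 \per(A)=\sum_{\sigma\in S_n}\prod_{i=1}^nA_{i\sigma(i)},
\]
the total weight of the perfect matchings between its rows and its columns. Computing it exactly is $\#$P-hard~\cite{Val79}. We study the problem of finding an \emph{$\eps$-approximation}, a number between $(1-\eps)\per(A)$ and $(1+\eps)\per(A)$, with probability at least $2/3$. The input is accessed through queries to its entries.

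There are two main classical approaches. The first is matrix scaling, which gives a deterministic approximation within a factor $e^n$~\cite{LSW00}; recent deterministic algorithms reach $(1+\eps)^n$ and $e^{o(n)}$~\cite{DJ26,KLM26}. The second uses Markov chains on matchings. Write $A^{ij}$ for $A$ without row $i$ and column $j$, and let
\begin{equation}\label{eq:rho}
 \rho(A)=\frac{\sum_{i,j}\per(A^{ij})}{\per(A)}
\end{equation}
be the ratio of near-perfect to perfect matchings. Jerrum and Sinclair~\cite{JS89} gave polynomial-time $\eps$-approximations for graphs with $\rho(A)\le\poly(n)$. This class contains all bipartite graphs of minimum degree at least $n/2$, and almost all bipartite graphs. Jerrum, Sinclair and Vigoda~\cite{JSV04} removed the restriction, and Chen, Guo, Vigoda and Yang~\cite{CGVY26} recently reduced the running time to $\Ot(n^3/\eps^2)$. Quantum simulated annealing gives general polynomial speedups for Markov chain methods of this kind~\cite{WCNA09,Mon15,HW20,CH23}.

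For matrix scaling, quantum algorithms achieve something that no classical algorithm can: their running time is below the size of the input~\cite{vAGL21}. Gribling and Nieuwboer~\cite{GN22} scale a matrix with entries in $[1/\poly(n),1]$ to $\ell_1$-error $\eps$ in time $\Ot(n^{3/2}/\eps^2)$, which was later improved to $\Ot(n^{3/2}/\eps)$~\cite{vAGN24}. We call such matrices \emph{entrywise positive}. Gribling and Nieuwboer also prove that scaling them to high precision takes $\Omega(n^2)$ queries. Separately, $\Ot(n^{3/2})$ quantum queries suffice to decide whether a permanent is non-zero~\cite{BBEMN22}.

It is not clear from these results where the permanent belongs. Since it has degree $n$, a constant-factor approximation must notice a relative change of order $1/n$ in the entries, which resembles the high-precision regime. We show that it can nevertheless be approximated in sublinear time for entrywise-positive matrices and for the whole class of Jerrum and Sinclair. We know of no earlier approximation scheme for either class that makes $o(n^2)$ queries.

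\subsection{Lower bounds}

Our first theorem limits what one can hope for.

\begin{theorem}\label{thm:lb}
Let $0<\eps\le1/4$. An $\eps$-approximation of the permanent requires $\Omega(\min\{n^{3/2}/\sqrt\eps,\,n^2\})$ quantum queries and $\Omega(n^2)$ classical queries, even when all entries lie in $[\Omega(1/n),1]$. An $\eps$-approximation of the number of matchings of an $N$-vertex graph requires $\Omega(N^{3/2})$ quantum queries and $\Omega(N^2)$ classical queries to its adjacency matrix.
\end{theorem}

The hard matrices consist of about $n/\eps$ large entries on a constant background. We show that, wherever these entries are, one more large entry in any of $\Omega(n^2)$ positions changes the permanent noticeably. The adversary method then applies.

\subsection{Upper bounds}

The following is our main result. Running times refer to a model with quantum random-access gates (Section~\ref{sec:model}). As query bounds, the results need no assumption on memory.

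\begin{theorem}[Special case of Theorem~\ref{thm:main} and Corollary~\ref{cor:zeros}]\label{thm:informal}
Let $1/n\le\eps\le1/4$. Suppose that $A\in[0,1]^{n\times n}$ is entrywise positive, or that $\rho(A)\le\poly(n)$, where the polynomial is known. Then an $\eps$-approximation of $\per(A)$ can be found in quantum time
\[
 \Ot\big(n^{7/4}+n^{3/2}/\sqrt\eps\big).
\]
\end{theorem}

By Theorem~\ref{thm:lb} this is optimal up to logarithmic factors when $\eps\le1/\sqrt n$. The two theorems also locate the end of the quantum advantage: $n^{2-\Omega(1)}$ queries suffice if and only if $\eps\ge n^{-1+\Omega(1)}$. For matchings that need not be perfect, we need no assumption on the graph, and the bound is optimal up to logarithmic factors for constant $\eps$.

\begin{theorem}\label{thm:matchings}
Let $0<\eps\le1/4$. Given query access to the adjacency matrix of any $N$-vertex graph, an $\eps$-approximation of its number of matchings can be found in quantum time $\Ot(N^{3/2}/\eps)$.
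\end{theorem}

We outline the proof of Theorem~\ref{thm:informal}. Draw a matching of any size with probability proportional to its weight, and call the uncovered rows and columns \emph{holes}. Rescaling $A$ changes its permanent by a known factor, and lets us control where the holes appear. The hole probabilities form the negative gradient of a convex potential whose infimum is $\ln\per(A)$. We follow a path of scalings from almost empty to almost perfect matchings and integrate the gradient along it. This takes four ingredients.

First, if there are $k$ holes on average and all row and column sums are at most $\Lambda$, then linear functions of the holes have dual Dirichlet norm $O(k\sqrt\Lambda)$ for a natural walk on matchings. When the holes are spread evenly, $k\sqrt\Lambda=O(n)$.

Second, this norm alone governs the cost of preparing the distribution as a quantum state and of writing an expectation into its phase. The standard annealing algorithms pay for a spectral gap at each temperature. We instead encode the entire process as a kernel vector of one matrix and project onto the kernel once. This gives one expectation to additive error $\eps$ in $\Ot(n^{3/2}+n/\eps)$ walk steps, and \emph{all} $2n$ hole probabilities to constant relative error in $\Ot(n^{3/2})$ steps.

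Third, such rough estimates suffice to find the path. Our update uses only one bit per coordinate, and a maximum principle prevents errors from accumulating. For entrywise-positive matrices it stops after $\Ot(1)$ iterations.

Fourth, we find the $K$ largest entries of each row and column in total time $\Ot(n^{3/2}\sqrt K)$ and propose the other entries uniformly. This slows the quantum walk by a factor $\sqrt{n/K}$. Taking $K\approx\sqrt n+1/\eps$ gives the theorem.

Several of these ideas have precedents. The moves of the walk and the encoding argument are those of~\cite{JS89}. Switching only a path, so as to control functions of the holes, is used in~\cite{CVY26}. Flow energies, and rescaling by $n$ learned weights, are used in~\cite{CGVY26}. Optimizing a weighted sum over all matchings appears in the deterministic setting in~\cite{KLM26}. Our projection rests on the effective spectral gap argument of~\cite{LMRSS11}, with weighted endpoints as in~\cite{Bel13}; see~\cite{CAG26} for amortized annealing by transducers. Arctangent phases for mean estimation come from~\cite{KO23}, and reading many expectations from one phase comes from~\cite{Jor05,CHJ22}. Treating the large entries separately follows~\cite{vAGN24}.

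\subsection{Open problems}

For constant $\eps$, the exponent of $n$ lies between $3/2$ and $7/4$. Our method learns $2n$ hole probabilities in order to output one number, and we do not know whether that is necessary. A second question is whether \emph{every} non-negative matrix admits a sublinear algorithm. For constant $\eps$ ours is sublinear when $\ln\rho(A)\le n^{1/4-\Omega(1)}$, but $\ln\rho(A)$ can be linear in $n$ even for $0/1$ matrices.

\section{Lower bounds for permanents and matchings}

This section proves Theorem~\ref{thm:lb}. In Section~\ref{sec:sens} we construct matrices whose permanent is sensitive to many entries, and in Section~\ref{sec:lbend} we choose the parameters. We use the following instance of the adversary method~\cite{Amb02}. Call a position $i$ \emph{sensitive} for $w\in\{0,1\}^\ell$ if $w_i=0$ and no output is correct for both $w$ and $w+e_i$.

\begin{lemma}\label{lem:adv}
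Let $t\ge1$. If every $w\in\{0,1\}^\ell$ of Hamming weight $t$ has $\Omega(\ell)$ sensitive positions, then a bounded-error algorithm needs $\Omega(\sqrt{\ell t})$ quantum queries, and $\Omega(\ell)$ classical queries.
\end{lemma}

\begin{proof}
On input $w$, a classical algorithm must query each sensitive position with probability at least $1/3$. For a quantum algorithm, let $\phi_w$ be its state on input $w$. Sum $|\ip{\phi_w}{\phi_{w+e_i}}|$ over all $w$ of weight $t$ and their sensitive positions $i$. There are $\Omega(\ell\binom\ell t)$ terms, and each falls from $1$ to at most $2\sqrt2/3$ during the algorithm. One query changes a term by at most $2\|P_i\phi_w\|\|P_i\phi_{w+e_i}\|$, where $P_i$ projects onto query position $i$. By Cauchy--Schwarz, it changes the sum by at most $2\big(\binom\ell t\binom\ell{t+1}\big)^{1/2}\le2\binom\ell t\sqrt{\ell/t}$.
\end{proof}

\subsection{The hard instances and their sensitivity}\label{sec:sens}

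Let $w\in\{0,1\}^{n\times n}$ have $t\ge1$ ones, let $b=(n-1)^2/(e^4t)$, and define $A_{ij}=1+bw_{ij}$.

\begin{lemma}\label{lem:sens}
At least $n^2/16$ positions $(i,j)$ satisfy $\per(A^{ij})\ge\per(A)/(4n)$.
\end{lemma}

\begin{proof}
Expand each entry as a \emph{plain} edge of weight $1$ plus a \emph{marked} edge of weight $bw_{ij}$. Take any $r\times r$ submatrix with $r\in\{n-1,n\}$, and draw a perfect matching of plain and marked edges in it, proportionally to its weight. Let $m$ be the number of marked edges.

Then $\E[e^{4m}]$ is a ratio of two permanents, where the numerator has $b$ replaced by $e^4b$. The denominator is at least $r!$. The numerator is at most the product of its row sums, which by the AM--GM inequality is at most $(r+e^4bt/r)^r\le(2r)^r$. Hence $\E[e^{4m}]\le(2e)^r\le e^{2r}$. By Jensen's inequality $\E[m]\le r/2$, so the expected number of plain edges is at least $r/2$.

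Put $q_{ij}=\per(A^{ij})/\per(A)$. The case $r=n$ says that $\sum_{ij}q_{ij}\ge n/2$. Next, take a perfect matching of $A^{ij}$ together with one of its plain edges $(i',j')$, and replace that edge by the plain edges $(i,j')$ and $(i',j)$. This is a weight-preserving injection into the perfect matchings of $A$. The case $r=n-1$ therefore gives $q_{ij}\le2/(n-1)\le4/n$. The positions with $q_{ij}<1/(4n)$ contribute at most $n/4$ to $\sum q_{ij}$, so there are at least $(n/4)/(4/n)$ other positions.
\end{proof}

\subsection{Concluding the lower bounds}\label{sec:lbend}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $n$ be large and $t=\lfloor\min\{n/(3600\eps),\,n^2/32\}\rfloor$. At least $n^2/32$ of the positions in Lemma~\ref{lem:sens} have $w_{ij}=0$. Setting one of them to $1$, with $b$ fixed, multiplies the permanent by at least
\[
 1+\frac b{4n}\ge1+\frac n{900t}\ge1+4\eps>\frac{1+\eps}{1-\eps}.
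\]
So Lemma~\ref{lem:adv} applies with $\ell=n^2$. Dividing all entries by $1+b=O(n)$ puts them in the stated range.

For matchings, take $\ell=\binom N2$ and $t=\lfloor N/4\rfloor$. A graph with $t$ edges has at least $N/2$ isolated vertices, and joining any two of them doubles the number of matchings. Again Lemma~\ref{lem:adv} applies.
\end{proof}

\section{A quantum scaling algorithm for the permanent}

We now prove the upper bounds. After fixing the model, we study the holes of a random matching in Sections~\ref{sec:holes} and~\ref{sec:flow}. Sections~\ref{sec:transport} and~\ref{sec:estimate} turn the resulting bounds into quantum estimators. Section~\ref{sec:scale} uses these to find a path of scalings, and Section~\ref{sec:end} integrates along the path.

\subsection{Model and notation}\label{sec:model}

Time counts queries, elementary gates, and random-access gates. The last swap a qubit with a memory qubit whose address may be in superposition, as is usual for time-efficient quantum walks. This is stronger than the quantum-readable classical memory of~\cite{GN22}.

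The notation $\Ot$ hides factors polylogarithmic in the dimension, in $1/\eps$, and in the parameters $R,\Lambda,J$ below. Matrix entries are floating-point numbers with $\Ot(1)$ bits. We describe circuits with exact amplitudes; computing these to $\Ot(1)$ bits changes the output negligibly. ``With high probability'' means with an inverse-polynomial failure probability of our choice.

A circuit \emph{encodes} a linear map if that map is the block of the circuit in which all ancillas start and end in $\ket0$. From encodings we obtain encodings of adjoints, of products, and, up to a constant factor, of sums of constantly many maps. To \emph{damp} by a computable $a\in[0,1]$ is to multiply an amplitude by $a$, by rotating an ancilla. We use two standard subroutines. Grover search finds all of at most $K$ marked items among $n$ in time $\Ot(\sqrt{nK})$, with high probability. Measuring $Q^{-1/2}\sum_{q<Q}e^{iq\theta}\ket q$ in the Fourier basis gives $\theta$ modulo $2\pi$ within $2\pi/Q$, with probability at least $8/\pi^2$.

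Let $H$ be a complete graph or a complete bipartite graph on a set $V$ of $N$ vertices, with positive edge weights $\lambda_{uv}$. Write $\deg(\lambda)=\max_u\sum_v\lambda_{uv}$. For $M$ in the set $\Omega$ of all matchings of $H$, put
\[
 \lambda(M)=\prod_{uv\in M}\lambda_{uv},\qquad Z(\lambda)=\sum_{M\in\Omega}\lambda(M),\qquad \mu(M)=\frac{\lambda(M)}{Z(\lambda)}.
\]
Let $h(M)\in\{0,1\}^V$ indicate the holes of $M$, and let $|h(M)|$ be their number. Under $\mu$, define
\[
 p_v=\E[h_v],\qquad p_{uv}=\E[h_uh_v],\qquad k=\sum_vp_v.
\]
For $x\in\R^V$, the rescaled weights are $\lambda^x_{uv}=\lambda_{uv}e^{x_u+x_v}$. Their distribution is proportional to $\lambda(M)e^{-\ip x{h(M)}}$, and we write $\E_x$, $p(x)$, $k(x)$ for the associated quantities. For every function $F$ on $\Omega$,
\begin{equation}\label{eq:deriv}
 \frac{d}{dt}\E_{x+tz}[F]=-\Cov_{x+tz}(\ip zh,F).
\end{equation}
Our potential is
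\begin{equation}\label{eq:f}
 f(x)=\ln\sum_{M\in\Omega}\lambda(M)e^{-\ip x{h(M)}}=\ln Z(\lambda^x)-\ip\one x,\qquad\text{with}\quad\nabla f(x)=-p(x).
\end{equation}

\subsection{Holes in a random matching}\label{sec:holes}

Let $M,M'$ be independent samples from $\mu$. Let $\mathcal E_s$ be the event that $s$ is a hole of $M$ but not of $M'$. On this event $s$ is an endpoint of a path component $P_s$ of the symmetric difference $M\oplus M'$. Put $M^s=M\oplus P_s$. Exchanging the edges of $M$ and $M'$ along $P_s$ is a probability-preserving bijection from $\mathcal E_s$ to the event that $s$ is a hole of $M'$ but not of $M$. Therefore
\begin{equation}\label{eq:switch}
 \Cov(h_s,F)=\E\big[(h_s(M)-h_s(M'))F(M)\big]=\E\big[1_{\mathcal E_s}\,(F(M)-F(M^s))\big].
\end{equation}
We record some consequences of this classical argument (cf.~\cite{HL72}).

\begin{lemma}\label{lem:holes}
Let $\|z\|_\infty\le1$.
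\begin{enumerate}
\item Along the line $x+tz$ we have $|\frac d{dt}p_s|\le2p_s$. If $z_s=1$ then $p_s$ is non-increasing, and if $z_s=-1$ then $p_s$ is non-decreasing.
\item $\E[h_s|h|]\le p_s(k+2)$ and $\Var(|h|)\le2k$.
\item $1-p_u=\sum_v\lambda_{uv}p_{uv}$, and hence $p_u\ge1/(1+\deg(\lambda))$.
\item If $H$ is bipartite, then $p_{uv}\ge p_up_v$ for each edge $uv$, and $\deg(\lambda)\le(\min_vp_v)^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s'$ be the other endpoint of $P_s$. Then $h(M)-h(M^s)=e_s\pm e_{s'}$, with the plus sign exactly when $P_s$ has an odd number of edges. By~\eqref{eq:switch},
\[
 \Cov(h_s,\ip zh)=\E[1_{\mathcal E_s}(z_s\pm z_{s'})].
\]
As $\Pr[\mathcal E_s]\le p_s$, this and~\eqref{eq:deriv} give part 1. Taking $z=\one$ gives part 2. Part 3 holds because $\Pr[uv\in M]=\lambda_{uv}p_{uv}$ and $p_{uv}\le p_u$. In a bipartite graph, paths between opposite sides are odd. Taking $s=u$ and $z=e_v$ thus gives $p_{uv}\ge p_up_v$, and part 3 then gives $\sum_v\lambda_{uv}p_up_v\le1$.
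\end{proof}

\subsection{A walk on matchings and its dual norm}\label{sec:flow}

Fix $\Lambda\ge\max\{1,\deg(\lambda)\}$. Part 3 of Lemma~\ref{lem:holes} gives
\begin{equation}\label{eq:Nk}
 N\le2\Lambda k.
\end{equation}
A \emph{move} is a triple $(X,u,v)$, where $u$ is a hole of $X\in\Omega$ and $uv$ is an edge of $H$. It leads to the matching $X^{uv}$ obtained by removing the edge at $v$, if there is one, and adding $uv$. We call the move a \emph{slide} if an edge was removed. Its capacity is
\[
 c(X,u,v)=\frac{\mu(X)\lambda_{uv}}{\Gamma(X)},\qquad\text{where}\quad\Gamma(X)=\Lambda|h(X)|+N.
\]
Let $\psi=\sum_X\sqrt{\mu(X)}\ket X$. Every vector in $\C^\Omega$ is a pointwise product $F\psi$, and we define the linear map $D$ by
\[
 \big(D(F\psi)\big)(X,u,v)=\sqrt{c(X,u,v)}\,\big(F(X)-F(X^{uv})\big).
\]
Its kernel is spanned by $\psi$. For $\phi\in\C^\Omega$, let $\phi^\perp=\phi-\ip\psi\phi\psi$ and define
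\begin{equation}\label{eq:dual}
 \|\phi\|_*=\min\{\|a\|:D^\dagger a=\phi^\perp\}
 =\min\{\sigma\ge0:|\ip{\phi^\perp}\chi|\le\sigma\|D\chi\|\text{ for all }\chi\}.
\end{equation}
Both expressions equal the length of the image of $\phi$ under the pseudoinverse of $D^\dagger$. In particular $\|\cdot\|_*^2$ is a positive semidefinite quadratic form. For real $G$ we have $\ip{(G\psi)^\perp}{F\psi}=\Cov(G,F)$.

\begin{lemma}\label{lem:flow}
For $\|z\|_\infty\le1$ and $s\in V$,
\[
 \|\ip zh\psi\|_*\le2k\sqrt\Lambda,\qquad\|h_s\psi\|_*\le2p_s(k+2)\sqrt\Lambda.
\]
\end{lemma}

\begin{proof}
On $\mathcal E_s$, write $P_s=(u_0,v_1,u_1,v_2,\dots)$, where $u_0=s$, $u_{i-1}v_i\in M'$ and $v_iu_i\in M$. Starting from $X_0=M$, the moves $(X_{i-1},u_{i-1},v_i)$ lead to $M^s$. All but possibly the last are slides, so each starts at a matching $X$ with $\Gamma(X)=\Gamma(M)$.

Let $\varphi_s(m)$ be the probability that $\mathcal E_s$ occurs and this sequence uses the move $m$. We telescope~\eqref{eq:switch} and apply Cauchy--Schwarz to obtain
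\begin{equation}\label{eq:energy}
 \|\ip zh\psi\|_*^2\le\sum_m\frac{\big(\sum_sz_s\varphi_s(m)\big)^2}{c(m)}.
\end{equation}

Suppose that $(X,u,v)$ is the $i$th move, and define the matching
\[
 Y=\big(M'\setminus\{u_0v_1,\dots,u_{i-1}v_i\}\big)\cup\{v_1u_1,\dots,v_{i-1}u_{i-1}\}.
\]
Both $s$ and $v$ are holes of $Y$, and $\mu(M)\mu(M')=\mu(X)\lambda_{uv}\mu(Y)$. The component of $u$ in $X\cup Y$ is the path $(u_0,v_1,\dots,u_{i-1})$. Exchanging the edges of $X$ and $Y$ along it, and then adding $uv$ to the second matching, restores $(M,M')$. So the move and $Y$ together determine $(M,M',s)$. Summing over $Y$ gives
\begin{equation}\label{eq:load}
 \sum_s\varphi_s(X,u,v)\le\mu(X)\lambda_{uv}\,p_v,\qquad\varphi_s(X,u,v)\le\mu(X)\lambda_{uv}\,p_{sv}.
\end{equation}

For fixed $M,M',v$, there is at most one $s$ such that $\mathcal E_s$ occurs and $v$ is among the vertices $v_i$ of $P_s$. Indeed, the $v_i$ are the vertices at odd distance from $s$. If both ends of a path are holes of $M$, then the path is odd, and $v$ is at odd distance from only one end. We apply~\eqref{eq:load} to one of the two factors in each square of~\eqref{eq:energy}, and then use~\eqref{eq:Nk}:
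\[
 \|\ip zh\psi\|_*^2\le\sum_vp_v\sum_{X,u,s}\Gamma(X)\varphi_s(X,u,v)\le k\,\E[\Gamma]=k(\Lambda k+N)\le3\Lambda k^2.
\]
For $z=e_s$ we use the second bound in~\eqref{eq:load} and part 2 of Lemma~\ref{lem:holes}:
\[
 \|h_s\psi\|_*^2\le\sum_vp_{sv}\,\E[\Gamma h_s]\le p_s(k+2)\cdot p_s\big(\Lambda(k+2)+N\big)\le3\Lambda p_s^2(k+2)^2.\qedhere
\]
\end{proof}

For $\Lambda\ge\max\{1,\deg(\lambda)\}$, a \emph{$\Lambda$-sampler} for $\lambda$ is a circuit of time $\Ot(1)$ that encodes the map $\ket u\mapsto\sum_v\sqrt{\lambda_{uv}/\Lambda}\,\ket{u,v}$.

\begin{lemma}\label{lem:D}
Given a $\Lambda$-sampler, $D$ can be encoded up to a constant factor in time $\Ot(1)$.
\end{lemma}

\begin{proof}
We store a matching as an array of partners, together with a fixed binary tree over $V$ that holds the number of holes below each node. This representation is unique, and an edge can be inserted or deleted reversibly in time $\Ot(1)$. Our circuits change it only by such updates, so they and their inverses preserve the span of the valid representations. Define
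\[
 D_1\ket X=\sum_{u\text{ hole},\,v}\sqrt{\frac{\lambda_{uv}}{\Gamma(X)}}\,\ket{X,u,v},\qquad
 D_2\ket X=\sum_{(u,v):\,uv\in X}\frac{\ket{X-uv,u,v}}{\sqrt{\Gamma(X)+2\Lambda}}.
\]
To encode $D_1$, descend the tree to prepare the uniform superposition over holes $u$, apply the sampler, and damp by $\sqrt{\Lambda|h(X)|/\Gamma(X)}$. To encode $D_2$, prepare the uniform superposition over $u\in V$, reject holes, look up the partner $v$, damp by $\sqrt{N/(\Gamma(X)+2\Lambda)}$, and delete $uv$.

Let $S$ send each slide $(X,u,v)$ to the reverse slide $(X^{uv},u',v)$, where $u'v\in X$, and let $S$ vanish on the other moves. A slide and its reverse have equal capacity. The other moves have $\mu(X^{uv})=\mu(X)\lambda_{uv}$. It follows that $D=D_1-SD_1-D_2$.
\end{proof}

\subsection{Annealing and phase accumulation by a single projection}\label{sec:transport}

Consider a sequence of pairs $(\psi_j,D_j)$, $0\le j\le J$, of the above form, with dual norms $\|\cdot\|_{*,j}$. Let $0<\eta\le1/10$ and $J\ge1/\eta$. We assume that every step $j\in\{1,\dots,J\}$ has one of two types.
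\begin{itemize}
\item In a \emph{drift}, $\|\psi_{j-1}\|_{*,j}\le\eta$ and $\|\psi_j\|_{*,j-1}\le\eta$. We put $G_j=0$ and $g_j=\ip{\psi_j}{\psi_{j-1}}>0$.
\item In a \emph{kick}, $(\psi_j,D_j)=(\psi_{j-1},D_{j-1})$, and we are given a real diagonal matrix $G_j$ with $\|G_j\psi_j\|_{*,j}\le\eta$. We put $m_j=\ip{\psi_j}{G_j\psi_j}$ and $g_j=\frac{1+im_j}{1-im_j}=e^{2i\arctan m_j}$.
\end{itemize}

\begin{lemma}\label{lem:transport}
Suppose that $|g_1\cdots g_J|\ge1-\eta$. Suppose also that, controlled on $j$ and in time $\Ot(1)$, one can encode $D_j$ up to a fixed constant factor and evaluate the entries of $G_j$. Then a circuit of time $\Ot(J/\eta)$ encodes a map that sends $\psi_0$ to within distance $O(\eta)$ of $\frac13g_1\cdots g_J\,\psi_J$.
\end{lemma}

\begin{proof}
Put $L_j=I-iG_j$ and $c_j=g_1\cdots g_j$, with $c_0=1$. Let $\omega_0=\omega_J=J^{-1/2}$, and let $\omega_j=1$ otherwise. For a vector $\zeta=(\zeta_0,\dots,\zeta_J;\xi_1,\dots,\xi_J)$ write $\chi_j=\omega_j\zeta_j$. Define $B\zeta$ to be the list of the vectors
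\[
 D_j\chi_j\quad(0\le j\le J),\qquad r_j=\chi_j-L_j^{-1}L_j^\dagger\chi_{j-1}-L_j^{-1}D_j^\dagger\xi_j\quad(1\le j\le J).
\]
The matrices $L_j^{-1}$ and $L_j^{-1}L_j^\dagger$ are diagonal contractions. Hence $B$ is a sum of four operators, each block diagonal up to a shift of $j$, and some circuit $U$ of time $\Ot(1)$ encodes $B/\beta$ for a constant $\beta$. Let $\iota=(\psi_0,0,\dots,0;0)$. We show that $\iota$ is close to the sum of a kernel vector of $B$ and a vector $B^\dagger w$ with $\|w\|=O(J)$, and then filter out the latter.

\emph{A kernel vector.} Let $\kappa$ have components $\zeta_j=c_j\psi_j/(\omega_j\sqrt J)$ and $\xi_j=0$. Then
\[
 \|\kappa\|^2=1+|c_J|^2+\frac1J\sum_{0<j<J}|c_j|^2=3-O(\eta).
\]
The vector $g_jL_j\psi_j-L_j^\dagger\psi_{j-1}$ equals $g_j\psi_j-\psi_{j-1}$ in a drift and $-i(1+g_j)(G_j-m_j)\psi_j$ in a kick. In both cases it is $D_j^\dagger a_j$ for some $\|a_j\|\le2\eta$. Let $\kappa'$ have components $\zeta_j=0$ and $\xi_j=c_{j-1}a_j/\sqrt J$. Then $\|\kappa'\|\le2\eta$ and $B(\kappa+\kappa')=0$.

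\emph{The remainder.} For arbitrary $\zeta$, put $\alpha_j=\ip{\psi_j}{\chi_j}$. Since $D_j\psi_j=0$, we have
\[
 \ip{L_j^\dagger\psi_j}{r_j}=
 \begin{cases}
 \alpha_j-g_j\alpha_{j-1}-\ip{\psi_j-g_j\psi_{j-1}}{\chi_{j-1}}&\text{in a drift},\\
 (1-im_j)(\alpha_j-g_j\alpha_{j-1})-i\ip{(G_j-m_j)\psi_j}{\chi_j+\chi_{j-1}}&\text{in a kick}.
 \end{cases}
\]
In a kick, $\|L_j^\dagger\psi_j\|\le|1-im_j|+3\eta$, because $\|D_j\|\le3$. By~\eqref{eq:dual}, both cases give
\[
 |\alpha_j-g_j\alpha_{j-1}|\le2\|r_j\|+\|D_j\chi_j\|+\|D_{j-1}\chi_{j-1}\|.
\]
Summing these and applying Cauchy--Schwarz gives $|\alpha_j-c_j\alpha_0|\le4\sqrt J\,\|B\zeta\|$ for all $j$. Now $\alpha_0=\ip\iota\zeta/\sqrt J$ and $\sum_j\omega_j^{-2}\le3J$, so
\[
 \big|\ip\kappa\zeta-\|\kappa\|^2\ip\iota\zeta\big|=\Big|\sum_{j=0}^J\frac{\overline{c_j}\,(\alpha_j-c_j\alpha_0)}{\omega_j^2\sqrt J}\Big|\le12J\,\|B\zeta\|.
\]
As $\zeta$ was arbitrary, $\|\kappa\|^2\iota=\kappa+B^\dagger w$ for some $\|w\|\le12J$.

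\emph{The filter.} Let $\Pi$ project onto the ancillas of $U$ being zero, and regard the vectors above as lying in its image. Put $W=(2\Pi-I)(I-2U^\dagger\Pi U)$. Then $W$ fixes $\ker B$, and $(I-W)U^\dagger w=2\Pi U^\dagger w=2B^\dagger w/\beta$. The average $\overline W=\frac1d\sum_{l<d}W^l$ can be encoded with $d$ controlled uses of $W$. It fixes $\kappa+\kappa'$, and by telescoping $\|\overline WB^\dagger w\|\le\beta\|w\|/d$. For $d=\lceil J/\eta\rceil$, the vector $\overline W\iota$ is therefore within $O(\eta)$ of $\kappa/3$. Finally we project onto the component $\zeta_J$, which for $\kappa$ is $c_J\psi_J$.
\end{proof}

\subsection{Estimating hole probabilities}\label{sec:estimate}

Throughout this subsection we are given a $\Lambda$-sampler for $\lambda$ and a number $\bar k\ge k$, and $\eta$ is a sufficiently small absolute constant. We first anneal from the empty matching $\emptyset$ to $\psi$, and then apply kicks.

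\begin{lemma}\label{lem:phase}
There is a circuit of time $\Ot(\sqrt{N\bar k\Lambda}+J)$, controlled on an integer $0\le q\le J$ and a vector $y\in\R^V$ with $\Ot(1)$-bit fixed-point entries, that has the following property. Whenever $\|\ip yh\psi\|_*\le\eta$, the encoded map sends $\ket\emptyset$ to within distance $O(\eta)$ of
\[
 \tfrac13\exp\big(2iq\arctan\ip yp\big)\,\psi.
\]
\end{lemma}

\begin{proof}
Let $L=\frac12\ln(N\Lambda/\eta^2)\ge1$ and $\sigma=\sqrt{N\bar k\Lambda}$. By~\eqref{eq:Nk}, $\sigma\ge N/\sqrt2$. For $\tau\in[0,L]$, use the subscript $\tau$ for the weights $e^{-2\tau}\lambda$ with the parameter $\Lambda_\tau=\max\{1,e^{-2\tau}\Lambda\}$. Damping the given sampler gives a $\Lambda_\tau$-sampler for them. Part 1 of Lemma~\ref{lem:holes} shows $k_\tau\le\min\{N,e^{2\tau}k\}$, so
\begin{equation}\label{eq:ktau}
 k_\tau^2\Lambda_\tau\le\max\{N^2,Nk\Lambda\}\le2\sigma^2.
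\end{equation}
We decrease $\tau$ from $L$ to $0$ in $J_0=\lceil CL^2\sigma/\eta\rceil$ steps of length $\nu=L/J_0$, where $C$ is a large constant. In particular $N\nu\le1$. Since $Z(e^{-2L}\lambda)\le e^{\eta^2/2}$, the first state $\psi_L$ is within $\eta$ of $\ket\emptyset$.

We check that these steps are drifts. Let $\tau,\tau'$ be adjacent values, in either order, with midpoint $\bar\tau$ and overlap $g=\ip{\psi_\tau}{\psi_{\tau'}}$. The pointwise product $\psi_\tau\psi_{\tau'}$ equals $g\mu_{\bar\tau}$. Hence, by~\eqref{eq:deriv},
\[
 \ip{\psi_{\tau'}-g\psi_\tau}{F\psi_\tau}=g\big(\E_{\bar\tau}[F]-\E_\tau[F]\big)=g\int_\tau^{\bar\tau}\Cov_t(|h|,F)\,dt.
\]
By Lemma~\ref{lem:flow} and~\eqref{eq:ktau}, the integrand has absolute value at most $3\sigma\|D_t(F\psi_t)\|$. The capacities at $t$ and $\tau$ differ by a factor of at most $e^{(N+4)\nu}=O(1)$. Therefore $\|\psi_{\tau'}\|_{*,\tau}=O(\sigma\nu)\le\eta$. Moreover, $\|\frac d{d\tau}\psi_\tau\|^2=\Var_\tau(|h|)/4\le N/2$, which gives $1-g\le N\nu^2/4$. The product of the overlaps is thus at least $1-NL^2/(4J_0)\ge1-\eta$.

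Append $q$ kicks with $G=\ip yh$ and $J-q$ kicks with $G=0$, and apply Lemmas~\ref{lem:D} and~\ref{lem:transport}. To evaluate $G$ in time $\Ot(1)$, we keep the exact value $\ip y{h(X)}$ next to the matching $X$ and update it with each edge. This value is computed at the start and erased at the end, in time $\Ot(N)$.
\end{proof}

\begin{lemma}\label{lem:estimate}
The following can be done with high probability.
\begin{enumerate}
\item Given $z\in\{\pm1\}^V$ and $\eps>0$, estimate $\ip zp$ to additive error $\eps$ in time $\Ot\big(\sqrt{N\bar k\Lambda}+\bar k\sqrt\Lambda/\eps\big)$.
\item Given every $p_v$ within a factor $2$, estimate every $p_v$ to relative error $1/10$ in total time $\Ot\big((\bar k+2)\sqrt{N\Lambda}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts we run Lemma~\ref{lem:phase} with a control register in uniform superposition. We keep the run if all ancillas are zero, and then measure the control in the Fourier basis.

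For part 1, let $y=bz$, where $b$ is the largest power of two below $\eta/(2\bar k\sqrt\Lambda)$. By Lemma~\ref{lem:flow} this $y$ is admissible. The control is $q\in\{0,\dots,J-1\}$. A run is kept with probability $1/9-O(\eta)$. A kept run returns $2\arctan(b\ip zp)$ within $2\pi/J$ with probability at least $8/\pi^2-O(\eta)\ge3/4$. Since $|b\ip zp|\le\eta$, a value $J=O(1+1/(b\eps))$ suffices. We take the median of logarithmically many kept runs.

For part 2, let $a_v$ be the reciprocal of the given estimate of $p_v$, rounded up to an integer. Then $\theta_v=a_vp_v$ lies in $[1/2,3]$. Let $Q=128$. The control is a vector $z$ whose coordinates range independently over $\{0,\dots,Q-1\}-\frac{Q-1}2$. Let $q=J$ be the least power of two above $C(\bar k+2)\sqrt{N\Lambda}$, and put $y_v=a_vz_v/(2J)$.

For uniform $z$ the coordinates are independent with mean zero, so all cross terms vanish. The second bound in Lemma~\ref{lem:flow} gives
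\[
 \E_z\|\ip yh\psi\|_*^2=\sum_v\E_z[y_v^2]\,\|h_v\psi\|_*^2\le\frac{9Q^2}{C^2},\qquad\E_z\ip yp^2\le\frac{9Q^2N}{J^2}.
\]
Choose $C$ large in terms of $Q$ and $\eta$. By Markov's inequality, all but an $\eta^2$ fraction of the vectors $z$ satisfy both $\|\ip yh\psi\|_*\le\eta$ and $|\ip yp|\le6Q\sqrt N/(\eta J)$. By~\eqref{eq:Nk} we have $J\ge CN/\sqrt2$, so for these $z$,
\[
 \big|2J\arctan\ip yp-\ip z\theta\big|\le J|\ip yp|^3\le\eta.
\]
The remaining $z$ contribute a vector of norm $O(\eta)$. The kept part of the state is therefore within $O(\eta)$ of
\[
 \frac13\bigotimes_{v\in V}\Big(Q^{-1/2}\sum_{z_v}e^{iz_v\theta_v}\ket{z_v}\Big)\otimes\psi.
\]
We measure each factor in the Fourier basis. For each fixed $v$, a kept run returns $\theta_v$ within $2\pi/Q\le\theta_v/10$ with probability at least $3/4$. We take coordinatewise medians of logarithmically many kept runs.
\end{proof}

\subsection{Scaling the hole probabilities}\label{sec:scale}

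Now let $A\in[e^{-R},1]^{n\times n}$, where $n\ge3$ and $R\ge\ln n$. We view $A$ as the weights of $H=K_{n,n}$, so $N=2n$ and $A^x$ is a row and column scaling of $A$. With $f$ as in~\eqref{eq:f}, define the gap
\[
 \Phi(x)=f(x)-\ln\per(A)=-\ln{\Pr}_x[M\text{ is perfect}]\ge0.
\]
The next lemma is the only place where the matrix is queried.

\begin{lemma}\label{lem:sampler}
Given $x$, a bound $\Delta\ge\max\{1,\deg(A^x)\}$ and an integer $1\le K\le n$, one can construct a $(2n\Delta/K)$-sampler for $A^x$ in time $\Ot(n^{3/2}\sqrt K)$, with high probability.
\end{lemma}

\begin{proof}
Write $\lambda=A^x$, and call $uv$ \emph{heavy} if $\lambda_{uv}>\Delta/K$. Each vertex has at most $K$ heavy edges. We find them by Grover search and store their weights in a tree of partial sums.

On input $u$, the sampler runs two branches in equal superposition. The first uses the tree to prepare amplitude $\sqrt{\lambda_{uv}/\Delta}$ on each heavy edge, and damps by $\sqrt{K/n}$. The second prepares the uniform superposition over the $n$ neighbours, rejects heavy edges, and damps by $\sqrt{\lambda_{uv}K/\Delta}$. The branch is determined by whether $uv$ is heavy, so it can be erased with a query. Every edge ends with amplitude $\sqrt{\lambda_{uv}K/(2n\Delta)}$.
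\end{proof}

The following algorithm reduces the number of holes while keeping every hole probability above a threshold.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: Scaling the hole probabilities}

\smallskip
\textbf{Input:} query access to $A\in[e^{-R},1]^{n\times n}$.

\textbf{Output:} the polygonal path traced by $x$, and the value of $\delta$ on each segment.

\smallskip
Set $x=-\frac12(\ln n)\one$, $\delta=1$ and $\hat p=\one$. Then repeat:
\begin{enumerate}
\item Replace $\hat p$ by estimates with $|\hat p_v-p_v(x)|\le p_v(x)/10$, and set $\hat k=\sum_v\hat p_v$.
\item If $\hat k\le1/2$, stop.
\item While $\hat k<10N\delta$, halve $\delta$.
\item Set $z_v=-1$ if $\hat p_v<\delta$, and $z_v=1$ otherwise. Move $x$ to $x+z/10$.
\end{enumerate}
\end{minipage}}
\end{center}

In the next two lemmas we assume that all estimates in step 1 are correct.

\begin{lemma}\label{lem:invariants}
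At every point of the path, and for all $v$,
\[
 \frac\delta2\le p_v\le1-\frac{e^{-R}}4,\qquad k\le25N\delta,\qquad\delta\ge\frac1{40N},\qquad\deg(A^x)\le\frac4{\delta^2}.
\]
\end{lemma}

\begin{proof}
The last bound follows from $p_v\ge\delta/2$ by part 4 of Lemma~\ref{lem:holes}. We prove the others by induction, with $k$ replaced by the larger quantity $\Psi=\sum_v\max\{p_v,2\delta\}$.

Initially all row and column sums lie in $[e^{-R},1]$. Parts 3 and 4 of Lemma~\ref{lem:holes} give $p_v\ge1/2$ and $1-p_v\ge e^{-R}/4$. Also $\Psi=2N$.

Suppose step 3 changes $\delta$. Afterwards $1/2<\hat k<20N\delta$, so $\delta>1/(40N)$ and $\Psi\le\hat k/0.9+2N\delta\le25N\delta$. In any case step 3 ends with $10N\delta\le\hat k\le1.1N$, so $\delta\le0.11$.

Along the segment in step 4, each $p_v$ changes by a factor of at most $e^{0.2}$, by part 1 of Lemma~\ref{lem:holes}. If $z_v=1$, then $p_v$ does not increase, and it stays above $e^{-0.2}\delta/1.1>\delta/2$. If $z_v=-1$, then $p_v$ does not decrease, and
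\begin{equation}\label{eq:low}
 p_v\le e^{0.2}\delta/0.9\le1.4\,\delta<1/2.
\end{equation}
In both cases the bounds on $p_v$ persist and $\max\{p_v,2\delta\}$ does not increase.
\end{proof}

\begin{lemma}\label{lem:iterations}
Algorithm 1 stops after $O(R\ln(nR))$ iterations.
\end{lemma}

\begin{proof}
Along a segment, $k\ge e^{-0.2}\hat k/1.1\ge\max\{7N\delta,1/3\}$. By~\eqref{eq:f} and~\eqref{eq:low},
\begin{equation}\label{eq:progress}
 \frac d{dt}\Phi(x+tz)=-\ip zp\le-k+2.8N\delta\le-k/2.
\end{equation}
We claim that $\Phi(x)=O(Rk(x))$ at every point $x$ of the segment.

Write $\lambda=A^x$. The sum of the weights at a vertex $u$ is at least $1-p_u\ge e^{-R}/4$, so every row and column has an entry of size $e^{-O(R)}$ or more. All entries are at most $4/\delta^2=e^{O(R)}$. Given a row $u$ and a column $v$, let $\lambda_{uv'}$ and $\lambda_{u'v}$ be their largest entries. Scaling preserves cross-ratios, so
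\[
 \lambda_{uv}\ge e^{-2R}\,\frac{\lambda_{uv'}\lambda_{u'v}}{\lambda_{u'v'}}\ge e^{-O(R)}.
\]
Hence, for some $\tau=O(R)$, all entries of $A^{x+\tau\one}$ are at least $2n$. For this matrix let $Z_j$ be the total weight of the matchings with $j$ holes on each side. A matching counted by $Z_{j+1}$ can be extended by an edge, and a matching counted by $Z_j$ arises in at most $n$ ways. Thus $2nZ_{j+1}\le nZ_j$, and $\Phi(x+\tau\one)\le\ln2$. Since $k(x+t\one)$ is non-increasing in $t$,
\[
 \Phi(x)=\Phi(x+\tau\one)+\int_0^\tau k(x+t\one)\,dt\le\ln2+\tau k(x).
\]
As $k(x)\ge1/3$, the claim follows.

By the claim and~\eqref{eq:progress}, $\Phi$ starts at $O(RN)$ and shrinks by a factor $e^{-\Omega(1/R)}$ in each iteration. On the other hand, $k\le N(1-e^{-\Phi})\le N\Phi$, so $\Phi\ge1/(3N)$ on every segment.
\end{proof}

\begin{corollary}\label{cor:path}
Algorithm 1 can be run, with high probability, in time $\Ot(Rn^{7/4})$.
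\end{corollary}

\begin{proof}
In step 1 the previous $\hat p$ is within a factor $2$ of $p(x)$. Apply Lemma~\ref{lem:sampler} with $\Delta=4/\delta^2$, and then part 2 of Lemma~\ref{lem:estimate} with $\bar k=25N\delta$. Lemma~\ref{lem:invariants} gives $(\bar k+2)\sqrt\Delta=O(n)$. An iteration therefore takes time $\Ot(n^{3/2}\sqrt K+n^2/\sqrt K)$. Take $K=\lceil\sqrt n\rceil$ and use Lemma~\ref{lem:iterations}.
\end{proof}

\subsection{Concluding the upper bounds}\label{sec:end}

It remains to integrate $\nabla f$ along the path. A few points on each segment suffice, by the argument of Heilmann and Lieb~\cite{HL72}. The following lemma holds for both choices of $H$.

\begin{lemma}\label{lem:quad}
Let $z\in\{\pm1\}^V$ and $m(t)=\ip z{p(x+tz)}$. Gauss--Legendre quadrature with $r$ nodes computes $f(x)-f(x+z/10)=\int_0^{1/10}m(t)\,dt$ with error $O(N\cdot100^{-r})$. An error of $\eps'$ at each node adds at most $\eps'/10$.
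\end{lemma}

\begin{proof}
For complex $t$ with $|\operatorname{Im}t|<\pi/4$, the numbers $w_v=e^{-x_v-tz_v}$ lie in the sector $\Sigma=\{w\ne0:|\arg w|<\pi/4\}$. This sector is closed under sums and reciprocals. For $U\subseteq V$, let $Z_U$ be the sum over matchings $M$ inside $U$ of $\lambda(M)$ times the product of $w_v$ over the holes in $U$. For $v\in U$,
\[
 \frac{Z_U}{Z_{U-v}}=w_v+\sum_{u\in U-v}\lambda_{uv}\frac{Z_{U-v-u}}{Z_{U-v}}.
\]
By induction on $|U|$, all $Z_U$ are non-zero and these ratios lie in $\Sigma$. Two elements of $\Sigma$ form an acute angle, so $|Z_V/Z_{V-v}|\ge|w_v|$. Thus $p_v=w_vZ_{V-v}/Z_V$ is holomorphic and bounded by $1$ in the strip, and $|m|\le N$ there.

By Cauchy's estimate on the disc of radius $1/2$ about $1/20$, the Taylor polynomial of degree $2r-1$ approximates $m$ on $[0,1/10]$ within $2N\cdot100^{-r}$. The quadrature rule is exact for this polynomial, and its weights are positive with sum $1/10$.
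\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge3$, $R\ge\ln n$ and $0<\eps\le1/4$. Given $R$ and query access to $A\in[e^{-R},1]^{n\times n}$, an $\eps$-approximation of $\per(A)$ can be found with probability at least $2/3$ in quantum time
\[
 \Ot\Big(Rn^{7/4}+\frac{R^{3/2}n^{3/2}}{\sqrt\eps}+\frac{R^2n}\eps\Big).
\]
\end{theorem}

\begin{proof}
Run Algorithm 1, and let $x'$ and $x''$ be the first and last points of its path. Put $L=\lceil\ln(10n/\eps)\rceil$. Extend the path by straight lines, so that it starts at $x_-=x'-L\one$ and ends at $x_+=x''+L\one$. It then consists of $T=\Ot(R)$ segments of the form in Lemma~\ref{lem:quad}.

We first determine $f$ at the two ends. The entries of $A^{x_-}$ sum to at most $ne^{-2L}$, so
\[
 0\le f(x_-)+\ip\one{x_-}=\ln Z(A^{x_-})\le ne^{-2L}\le\eps/10.
\]
At $x''$ we have $k\le5/9$. A matching that is not perfect has at least two holes, so perfect matchings have probability at least $13/18$. Adding $t\one$ multiplies the weight of every other matching, relative to the perfect ones, by at most $e^{-2t}$. Therefore $k(x''+t\one)\le e^{-2t}$ for $t\ge0$, and
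\[
 0\le f(x_+)-\ln\per(A)\le e^{-2L}\le\eps/10.
\]

At each point of the path we know bounds $\bar k\ge k$ and $\Delta\ge\max\{1,\deg(A^x)\}$, namely
\[
 (\bar k,\Delta)=
 \begin{cases}
 (N,\,1)&\text{before }x',\\
 (25N\delta,\,4/\delta^2)&\text{between }x'\text{ and }x'',\\
 (e^{-2t},\,6400N^2e^{2t})&\text{at }x''+t\one.
 \end{cases}
\]
In all three cases $\bar k\sqrt\Delta=O(n)$ and $\bar k\Delta=O(n^2)$. Put $\eps'=\eps/T$. By Lemma~\ref{lem:sampler} and part 1 of Lemma~\ref{lem:estimate}, we can estimate $\ip zp$ at any point of the path to error $\eps'$ in time
\[
 \Ot\Big(n^{3/2}\sqrt K+\sqrt{n/K}\,\big(n^{3/2}+n/\eps'\big)\Big).
\]
For $K=\min\{n,\lceil\sqrt n+1/\eps'\rceil\}$ this is $\Ot(n^{7/4}+n^{3/2}/\sqrt{\eps'}+n/\eps')$.

We do this at $O(\ln(N/\eps'))$ quadrature nodes on each segment. By Lemma~\ref{lem:quad} we obtain $f(x_-)-f(x_+)$ within $\eps/5$, and hence $\ln\per(A)$ within $2\eps/5$. Its exponential is an $\eps$-approximation. Multiplying the cost per node by $\Ot(R)$ and adding the cost in Corollary~\ref{cor:path} gives the running time. By a union bound all subroutines succeed with probability at least $2/3$, and we abort any run that exceeds the stated time.
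\end{proof}

Zero entries can be replaced by small positive ones, at a cost that depends on the ratio~\eqref{eq:rho}.

\begin{corollary}\label{cor:zeros}
Let $A\in[0,1]^{n\times n}$ have $\per(A)>0$, and let a bound $\rho\ge\rho(A)$ be given. Then the conclusion of Theorem~\ref{thm:main} holds with $R=\ln\rho$.
\end{corollary}

\begin{proof}
Note that $\rho\ge n$, because $\sum_{ij}A_{ij}\per(A^{ij})=n\per(A)$. Let $Z_j$ be the total weight of the matchings of $A$ with $j$ holes on each side. The Heilmann--Lieb theorem~\cite{HL72} says that $\sum_jZ_jw^j$ has only real roots. It therefore equals $Z_0\prod_i(1+s_iw)$ with $s_i\ge0$, and $\sum_is_i=Z_1/Z_0\le\rho$. Expanding the product gives $Z_j\le Z_0\rho^j/j!$.

Let $A'$ be obtained by adding $\gamma=\eps/(4\rho)$ to every entry of $A$. Then
\[
 \per(A)\le\per(A')=\sum_j\gamma^j\,j!\,Z_j\le\frac{\per(A)}{1-\eps/4}.
\]
Apply Theorem~\ref{thm:main} with error $\eps/4$ to $A'/2$, whose entries lie in $[\gamma/2,1]$. Here $\ln(2/\gamma)=\Ot(\ln\rho)$.
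\end{proof}

Theorem~\ref{thm:informal} is the case $R=O(\ln n)$, since $n/\eps\le n^{3/2}/\sqrt\eps$ for $\eps\ge1/n$. Counting all matchings is simpler, as no scaling has to be learned.

\begin{proof}[Proof of Theorem~\ref{thm:matchings}]
Take $H=K_N$, with weight $1$ on the edges of the input graph and weight $\gamma=\eps/(10N^2)$ on its non-edges. Then $Z(\lambda)$ exceeds the number of matchings by a factor of at most $(1+\gamma)^{N^2}\le e^{\eps/10}$.

Let $L=\lceil\ln(10N/\eps)\rceil$, and consider the line from $-L\one$ to $0$. By~\eqref{eq:f}, $f(0)=\ln Z(\lambda)$ and $0\le f(-L\one)-NL\le N^2e^{-2L}\le\eps/10$. Along this line all weights are at most $1$. Choosing $v$ uniformly and damping by $\sqrt{\lambda^x_{uv}}$ is therefore an $N$-sampler. With $\bar k=\Lambda=N$, part 1 of Lemma~\ref{lem:estimate} estimates $k$ to error $\eps/(10L)$ in time $\Ot(N^{3/2}/\eps)$. Applying Lemma~\ref{lem:quad} to the $10L$ segments gives $f(-L\one)-f(0)$ within $\eps/5$. So we obtain the logarithm of the number of matchings within $2\eps/5$.
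\end{proof}

\begin{thebibliography}{BBEMN22}
\small

\bibitem[Amb02]{Amb02}
A.~Ambainis. Quantum lower bounds by quantum arguments. \emph{J. Comput. Syst. Sci.} 64, 2002.

\bibitem[vAGL+21]{vAGL21}
J.~van Apeldoorn, S.~Gribling, Y.~Li, H.~Nieuwboer, M.~Walter, R.~de Wolf. Quantum algorithms for matrix scaling and matrix balancing. ICALP 2021. arXiv:2011.12823.

\bibitem[vAGN24]{vAGN24}
J.~van Apeldoorn, S.~Gribling, H.~Nieuwboer. Basic quantum subroutines: finding multiple marked elements and summing numbers. \emph{Quantum} 8, 2024. arXiv:2302.10244.

\bibitem[Bel13]{Bel13}
A.~Belovs. Quantum walks and electric networks. arXiv:1302.3143.

\bibitem[BBEMN22]{BBEMN22}
J.~Blikstad, J.~van den Brand, Y.~Efron, S.~Mukhopadhyay, D.~Nanongkai. Nearly optimal communication and query complexity of bipartite matching. FOCS 2022. arXiv:2208.02526.

\bibitem[CGVY26]{CGVY26}
X.~Chen, H.~Guo, E.~Vigoda, X.~Yang. An $\widetilde O(n^3)$-time FPRAS for the permanent. arXiv:2609.20717.

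\bibitem[CVY26]{CVY26}
X.~Chen, E.~Vigoda, X.~Yang. Faster FPRAS for the permanent via restricted Poincar\'e inequalities and coupled flows. arXiv:2608.26599.

\bibitem[CAG26]{CAG26}
A.~Cornelissen, S.~Apers, S.~Gribling. Improved quantum volume estimation with transducers and amortized quantum walks. arXiv:2609.40217.

\bibitem[CH23]{CH23}
A.~Cornelissen, Y.~Hamoudi. A sublinear-time quantum algorithm for approximating partition functions. SODA 2023. arXiv:2207.08643.

\bibitem[CHJ22]{CHJ22}
A.~Cornelissen, Y.~Hamoudi, S.~Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. STOC 2022.

\bibitem[DJ26]{DJ26}
D.~Dong, V.~Jain. A deterministic $(1+\varepsilon)^n$ approximation for the permanent of a nonnegative matrix. arXiv:2609.11049.

\bibitem[GN22]{GN22}
S.~Gribling, H.~Nieuwboer. Improved quantum lower and upper bounds for matrix scaling. STACS 2022. arXiv:2109.15282.

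\bibitem[HW20]{HW20}
A.~Harrow, A.~Wei. Adaptive quantum simulated annealing for Bayesian inference and estimating partition functions. SODA 2020. arXiv:1907.09965.

\bibitem[HL72]{HL72}
O.~Heilmann, E.~Lieb. Theory of monomer-dimer systems. \emph{Comm. Math. Phys.} 25, 1972.

\bibitem[JS89]{JS89}
M.~Jerrum, A.~Sinclair. Approximating the permanent. \emph{SIAM J. Comput.} 18, 1989.

\bibitem[JSV04]{JSV04}
M.~Jerrum, A.~Sinclair, E.~Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. \emph{J. ACM} 51, 2004.

\bibitem[Jor05]{Jor05}
S.~Jordan. Fast quantum algorithm for numerical gradient estimation. \emph{Phys. Rev. Lett.} 95, 2005.

\bibitem[KO23]{KO23}
R.~Kothari, R.~O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. SODA 2023.

\bibitem[KLM26]{KLM26}
S.~Kudria, J.~Luo, M.~Majid. Subexponential approximation of the permanent in deterministic polynomial time. arXiv:2609.10516.

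\bibitem[LMR+11]{LMRSS11}
T.~Lee, R.~Mittal, B.~Reichardt, R.~\v{S}palek, M.~Szegedy. Quantum query complexity of state conversion. FOCS 2011.

\bibitem[LSW00]{LSW00}
N.~Linial, A.~Samorodnitsky, A.~Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. \emph{Combinatorica} 20, 2000.

\bibitem[Mon15]{Mon15}
A.~Montanaro. Quantum speedup of Monte Carlo methods. \emph{Proc. R. Soc. A} 471, 2015. arXiv:1504.06987.

\bibitem[Val79]{Val79}
L.~Valiant. The complexity of computing the permanent. \emph{Theoret. Comput. Sci.} 8, 1979.

\bibitem[WCNA09]{WCNA09}
P.~Wocjan, C.-F.~Chiang, D.~Nagaj, A.~Abeyesinghe. Quantum speed-up for approximating partition functions. arXiv:0811.0596.

\end{thebibliography}
\end{document}
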